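# The least algebraic degree of a starting extreme point in linear semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The first phase of the semidefinite simplex method turns a feasible point into an extreme one. Each step extracts a root of a polynomial, which gives a factorial bound on the algebraic degree of the result. We determine how far this bound can be improved. If a feasible problem has $m$ equality constraints with data in a field $K\subseteq\mathbb R$, and its extreme points are nondegenerate, then one of them has degree at most $2^{\sqrt m+o(\sqrt m)}$ over $K$, whatever the order of the matrices. The exponent is sharp. In an explicit family, for almost every feasible right-hand side $b$, all extreme points have degree at least $2^{\sqrt m-1/2}$ over $\mathbb Q(b)$. Without nondegeneracy, the upper bound holds for a feasible point satisfying the Barvinok–Pataki rank bound, provided that some feasible point has entries in $K$.

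**Keywords** Linear semidefinite programming · Extreme points · Two-phase method · Algebraic degree · Rank reduction

## 1 Introduction

Simplex-type methods for semidefinite programming, such as those of Pataki [1] and Zhadan [2], start from an extreme point of the feasible set. In linear programming, such a point can be obtained from any feasible point by arithmetic operations and comparisons. In semidefinite programming, one may have to leave the field of the data.

The first phase in [2, Sect. 6] moves along a line in the current face until the rank drops, and then repeats the move. The same reduction underlies the bound $r(r+1)/2\le m$ of Barvinok and Pataki [3,4] on the rank $r$ of an extreme point. The direction used in [2] depends rationally on the current point and the data, but the step length is a root of a polynomial whose degree can equal the current rank. From a rational point of rank $r_0$, the procedure therefore guarantees algebraic degree at most $r_0!$. Even if $r_0$ is of order $\sqrt m$, this guarantee is $2^{\Theta(\sqrt m\log m)}$.

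Earlier work on algebraic degree concerns other points of the feasible set. Nie, Ranestad and Sturmfels [5] studied the degree of the optimal solution of a generic problem, and Fawzi and Safey El Din [6] showed that it can be exponential in $m$. Henrion, Naldi and Safey El Din [7] compute a feasible point of least rank, with a bound on its degree, under genericity assumptions. Scheiderer [8] showed that a feasible problem with rational data may have no rational feasible point. A first phase is free to choose any extreme point, and we know of no earlier result that determines how much this freedom saves.

We answer this question under the standing assumption of [2] that all extreme points are nondegenerate. Consider all feasible problems of this kind with at most $m$ constraints, over all subfields of $\mathbb R$. Let $\delta(m)$ be the supremum, over these problems, of the least degree of an extreme point. We prove that

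$$\sqrt m-\tfrac32\;<\;\log_2\delta(m)\;\le\;\sqrt m+O\big(m^{4/9}\log(m+1)\big). \tag{1}$$

Thus the factorial can be replaced by a single exponential in $\sqrt m$, and the best base is 2. The upper bound is an existence statement, with no claim about running time.

The lower bound applies a classical property of generic quadratic forms. Most of the work goes into the upper bound. We show that a boundary point is cheap to find when the restrictions on its kernel come from operators that are skew for all feasible directions. Otherwise, one expensive step reveals a new such operator or a new block decomposition, and this can happen only rarely.

Section 2 states the problem, and Sect. 3 proves the lower bound. Section 4 analyzes one passage to the boundary. Section 5 introduces the slices in which these passages are made, and Sect. 6 proves the upper bound.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$ and put $j_\triangle=j(j+1)/2$. Symmetric matrices are identified with bilinear forms, so $Yv$ is the functional $Y(v,\cdot)$. The annihilator of a subspace $P$ is $P^\perp$, and angular brackets denote linear span. The empty set has dimension $-\infty$. All constants in $O(\cdot)$ are absolute.

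## 2 The feasible set and the degree of its points

Let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent, with $m\ge1$, and put

$$\mathcal F_P=\{X\succeq0:\ A_i\bullet X=b^i,\ 1\le i\le m\},\qquad \mathcal N=\{Y\in\mathbb S^n:\ A_i\bullet Y=0,\ 1\le i\le m\}.$$

The objective function plays no role below.

Let $K\subseteq\mathbb R$ be a field containing the entries of the $A_i$ and of $b$. The *degree* of $X$ is $\deg X=[K(X):K]$, where $K(X)$ is generated by the entries of $X$. A *$K$-point* has entries in $K$. A *$K$-subspace*, linear or affine, is defined by linear equations over $K$. We often use the fact that $K$-points are dense in every $K$-subspace.

The minimal face of $X\in\mathcal F_P$ has dimension

$$D(X)=\dim\{Y\in\mathcal N:\ \ker X\subseteq\ker Y\}\ \ge\ (\operatorname{rank}X)_\triangle-m, \tag{2}$$

and $X$ is extreme if and only if $D(X)=0$ [4]. The usual reduction step is the following.

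**Proposition 1** *If $X\in\mathcal F_P$ has rank $r$ and is not extreme, then its minimal face contains a point of smaller rank and of degree at most $r$ over $K(X)$.*

*Proof* Take a nonzero $K(X)$-point $Y$ of the space in (2), with its sign chosen so that $Y\not\succeq0$. The largest $\alpha$ with $X+\alpha Y\succeq0$ is a root of the determinant of $X+\alpha Y$ on $\mathbb R^n/\ker X$. This is a nonzero polynomial of degree at most $r$. ∎

The matrices of corank $j$ form a manifold of codimension $j_\triangle$. Its tangent space $\mathcal T_X$ at $X$ consists of the forms vanishing on $\ker X\times\ker X$. Following [9], a feasible $X$ is *nondegenerate* if $\mathcal T_X+\mathcal N=\mathbb S^n$. We call the problem nondegenerate if $\mathcal F_P\ne\emptyset$ and all its extreme points are nondegenerate. By Sard's theorem, for any fixed $A_i$ this holds for almost every feasible $b$.

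The minimal face of a feasible $X$ contains an extreme point $X'$, and $\mathcal T_{X'}\subseteq\mathcal T_X$. Hence all feasible points of a nondegenerate problem are nondegenerate. Transversality then gives

$$\dim\{X\in\mathcal F_P:\ \operatorname{corank}X=j\}\le\dim\mathcal N-j_\triangle. \tag{3}$$

Moreover, some $Y\in\mathcal N$ is positive definite on $\ker X$, so $X+\varepsilon Y\succ0$ for small $\varepsilon>0$. By density, a nondegenerate problem has a positive definite feasible $K$-point.

## 3 The lower bound

Let $G,H\in\mathbb S^k$ be positive definite, and consider the feasible set

$$\mathcal F_P=\left\{X=\begin{bmatrix}G&T\\T^{\mathsf T}&H\end{bmatrix}\succeq0:\ T\in\mathbb R^{k\times k}\right\}. \tag{4}$$

It is bounded and has $m=k(k+1)$ constraints. The vector $b$ lists the entries of $G$ and $H$ on and above the diagonal.

This problem is nondegenerate. Indeed, a matrix $M$ orthogonal to $\mathcal N$ has the form $\operatorname{diag}(M_1,M_2)$. If it is also orthogonal to $\mathcal T_X$, then $MX=0$. Hence $M_1G=M_2H=0$, and $M=0$.

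Its extreme points have corank at least $k$. For if $\dim\ker X<k$, the projections of $\ker X$ to the two copies of $\mathbb R^k$ are proper subspaces. Choose nonzero vectors $x$ and $y$ orthogonal to them. The direction in $\mathcal N$ with off-diagonal block $xy^{\mathsf T}$ annihilates $\ker X$, so $D(X)>0$.

**Theorem 1** *Let the components of $b$ in (4) be algebraically independent over $\mathbb Q$, and let $K=\mathbb Q(b)$. For $0\le j\le k$, the least degree of a feasible point of corank at least $j$ is $2^j$. In particular, every extreme point has degree at least $2^k\ge2^{\sqrt m-1/2}$.*

The proof is the standard valuation argument for generic quadratic forms. The same powers of 2 occur as torsion indices of orthogonal groups [10].

*Proof* Factor $G$ and $H$ as $LDL^{\mathsf T}$, with $L$ unit triangular and $D$ diagonal. The $m$ free entries of the factors generate $K$, so they are algebraically independent. After a congruence over $K$, we may therefore assume that

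$$G=\operatorname{diag}(\theta_1,\dots,\theta_k),\qquad H=\operatorname{diag}(\theta_{k+1},\dots,\theta_{2k}),\qquad K=K_0(\theta_1,\dots,\theta_{2k}),$$

with the $\theta_i$ algebraically independent over $K_0$. Setting $T_{ii}=\sqrt{\theta_i\theta_{k+i}}$ for $i\le j$, and all other entries of $T$ to zero, gives corank $j$ and degree at most $2^j$.

Conversely, let $X$ have finite degree and corank at least $j$. If $[x;y]\in\ker X$, then $x^{\mathsf T}Gx=-x^{\mathsf T}Ty=y^{\mathsf T}Hy$. Thus the quadratic form $\varphi=G\oplus(-H)$ vanishes on $\ker X$.

Take the valuation on $K$ that is trivial on $K_0$ and sends $\theta_i$ to the unit vector $e_i$ of the lexicographically ordered group $\mathbb Z^{2k}$. It extends to $K(X)$, and the value group $\Gamma$ of the extension satisfies $[\Gamma:\mathbb Z^{2k}]\le\deg X$ [11, Ch. 3]. Since $\Gamma$ is torsion-free, it is isomorphic to $\mathbb Z^{2k}$.

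Choose $I$ so that the $e_i$, $i\in I$, give a basis of the image of $\mathbb Z^{2k}$ in $\Gamma/2\Gamma$. Nonzero terms $\pm\theta_iz_i^2$ with $i\in I$ and $z_i\in K(X)$ have distinct values. So $\varphi$ has no nontrivial zero over $K(X)$ supported on $I$. It follows that $|I|\le2k-j$, and

$$\deg X\ge[\Gamma:\mathbb Z^{2k}+2\Gamma]=2^{2k-|I|}\ge2^j.\qquad∎$$

Almost every $b$ has algebraically independent components. Suppose a procedure produces an extreme point from such a $b$, using rational constants, arithmetic operations, comparisons, and roots of polynomials of degrees $d_1,d_2,\dots$. Then $d_1d_2\cdots\ge2^k$.

The largest $k$ with $k(k+1)\le m$ exceeds $\sqrt m-3/2$, which gives the lower bound in (1).

## 4 Passing to the boundary

In this section $V=\mathbb R^\nu$, $N\ne0$ is a $K$-subspace of symmetric forms on $V$, and $X_0\succ0$ is a $K$-point. Let $F=\{X\in X_0+N:X\succeq0\}$. The set $\partial F$ of its singular points is nonempty. Eigenvalues are taken relative to $X_0$, and $\lambda(X)$ is the least eigenvalue of $X$.

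For a subspace $S\subseteq V$, put

$$N_S=\{Y\in N:\ S\subseteq\ker Y\},\qquad q(S)=\dim N-\dim N_S.$$

For $S=\langle v\rangle$ we write $N_v$ and $q(v)=\dim Nv$. Define also

$$W(v)=\{w\in V:\ Y(v,w)=0\ \text{for all }Y\in N\},$$

$$\mathfrak g=\{J\in\operatorname{End}V:\ Y(x,Jx)=0\ \text{for all }x\in V,\ Y\in N\}.$$

Then $Nv=W(v)^\perp$. The space $\mathfrak g$ is a $K$-subspace, and its elements satisfy $Y(Jx,y)=-Y(x,Jy)$. Consequently $\mathfrak gv\subseteq W(v)$, and the kernel of each $Y\in N$ is $\mathfrak g$-invariant. If $X\in F$ and $0\ne v\in\ker X$, then $v\notin W(v)$, because $(X_0-X)(v,v)>0$.

**Definition 1** An open set $O\subseteq X_0+N$ that meets $\partial F$ is a *patch* if $\lambda$ has constant multiplicity on $O$ and all other eigenvalues are positive on $O$.

Every singular point of a patch belongs to $\partial F$.

**Proposition 2** *Every open subset of $X_0+N$ that meets $\partial F$ contains a patch. If $O$ is a patch, then:*

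(a) *points of degree at most $\nu$ are dense in $O\cap\partial F$;*

(b) *$N_v=N_{\ker X}$ whenever $X\in O\cap\partial F$ and $0\ne v\in\ker X$.*

*Proof* Near $\partial F$, the map

$$X\mapsto\frac{X-\lambda(X)X_0}{1-\lambda(X)} \tag{5}$$

is a continuous retraction onto $\partial F$. Choose a boundary point of least corank $\mu$ in the given open set. All nearby boundary points have corank $\mu$. By (5), $\lambda$ has multiplicity $\mu$ on a neighborhood of this point, and a small enough neighborhood is a patch.

Applying (5) to $K$-points proves (a). For (b), let $Y\in N_v$. For small $\varepsilon$, the points $X\pm\varepsilon Y$ are singular and lie in $O$, so they are positive semidefinite. Their mean is $X$, so both annihilate $\ker X$. ∎

On a patch, $\lambda$ and its eigenspace vary smoothly, and $d\lambda(Y)=Y(v,v)/X_0(v,v)$ for any corresponding eigenvector $v$. At a boundary point $X$ we have $d\lambda(X_0-X)=1$. Thus $O\cap\partial F$ is a smooth hypersurface, and the pairs $(X,v)$ with $X\in O\cap\partial F$ and $0\ne v\in\ker X$ form a manifold.

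Choose a nonempty open subset $\mathcal M$ of this manifold on which $q(v)$, $\dim\mathfrak gv$ and the rank of the projection $(X,v)\mapsto v$ are constant. By the constant rank theorem, we can shrink $\mathcal M$ so that the projection is a submersion onto a submanifold $Z\subseteq V$.

**Proposition 3** *Let $(X,v)\in\mathcal M$, let $E$ be the tangent space of $Z$ at $v$, and let $W=W(v)$.*

(a) *$E=\{x:X(x,W)=0\}$ and $E+W=V$. In particular, $\dim Z\ge q(v)$.*

(b) *$Y(E,W)=0$ for all $Y\in N_v$.*

(c) *For each $w\in W$ there is $J\in\operatorname{End}V$ such that*

$$Y(x,w)=-Y(v,Jx)\qquad(x\in E,\ Y\in N), \tag{6}$$

$$Y(x,Jx)=0\qquad(x\in V,\ Y\in N_v\cap N_w). \tag{7}$$

*Proof* A tangent vector $(Y,x)$ to $\mathcal M$ satisfies $Yv+Xx=0$, so $Xx\in Nv=W^\perp$. Conversely, suppose that $Xx=-Yv$ with $Y\in N$. Then $Y(v,v)=0$, so $Y$ is tangent to $\partial F$ and extends to a tangent vector $(Y,x_1)$. The difference $x-x_1$ lies in $\ker X$, and $\ker X\subseteq E$. This proves the formula for $E$.

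It follows that $(E+W)^\perp=XW\cap W^\perp$. This space is zero, since $X(w,w)=0$ implies $Xw=0$. So (a) holds.

The spaces $W(z)$, $z\in Z$, have constant dimension and form a smooth vector bundle. Extend $w$ to a local section $w(z)$, and let $\Lambda:E\to V$ be its differential at $v$. Differentiate the identity $Y(z,w(z))=0$ once and twice along a curve through $v$ with velocity $x$. Writing $v''$ and $w''$ for the second derivatives, we get

$$Y(x,w)+Y(v,\Lambda x)=0,\qquad Y(v'',w)+2Y(x,\Lambda x)+Y(v,w'')=0.$$

The first identity gives (b). Let $\pi$ be the projection onto $E$ along a complement contained in $W$, and put $J=\pi\Lambda\pi$. Since $Y(v,W)=0$, the first identity gives (6). For $Y\in N_v\cap N_w$, part (b) and the second identity give $Y(x,Jx)=Y(\pi x,\Lambda\pi x)=0$. ∎

The next proposition says that a passage to the boundary either is cheap or reveals new structure.

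**Proposition 4** *Let $\sigma\ge2$, and suppose that $q(u)>\sigma$ for every $u\ne0$. Then every open subset of $X_0+N$ that meets $\partial F$ contains a point $X\in\partial F$, with a nonzero $v\in\ker X$, of one of the following types.*

(I) *For some $k\ge1$, we have $\deg X\le2^{k/2}$, and $N_v$ annihilates a $k$-dimensional subspace $P$ containing $v$.*

(II) *$\deg X\le\nu$, and $V=E+W$ for two $K(X)$-subspaces that are orthogonal for $X$ and for all of $N_v$. Here $v\in E$, $\dim E>\sigma$ and $\operatorname{codim}E\ge\sigma/2$.*

(III) *$\deg X\le\nu$, and there are $w\notin\langle v\rangle$ and an operator $J$ satisfying (7) such that*

$$\dim N_vw<\sigma/2,\qquad q(\langle v,w\rangle)\le\nu,\qquad \operatorname{rank}(J-J_0)>\sigma/2\ \text{ for all }J_0\in\mathfrak g.$$

*Proof* Choose a patch $O$ in the given set, and choose $\mathcal M$ and $Z$ as above. We distinguish three cases.

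*Case 1: $W(v)\ne\mathfrak gv$ on $\mathcal M$.* By Proposition 2(a), there is $(X,v)\in\mathcal M$ with $\deg X\le\nu$ and with $v$ defined over $K(X)$. By Proposition 3, $E$ and $W$ are $K(X)$-subspaces and $\dim E\ge q(v)>\sigma$. If $\operatorname{codim}E\ge\sigma/2$, we have type (II).

Otherwise, choose $w\in W\setminus\mathfrak gv$ and take $J$ from Proposition 3(c). Since $N_vw\subseteq E^\perp$,

$$\dim N_vw\le\operatorname{codim}E\le\dim W=\nu-q(v).$$

This gives the first two inequalities in (III). For $J_0\in\mathfrak g$, the vector $u=w-J_0v$ is nonzero. By (6), $Y(x,u)=-Y(v,(J-J_0)x)$ for $x\in E$ and $Y\in N$. Hence

$$\sigma<q(u)\le\operatorname{codim}E+\operatorname{rank}(J-J_0),$$

which gives the third inequality.

*Case 2: $W(v)=\mathfrak gv$ has dimension 1 on $\mathcal M$.* Fix $(X,v)\in\mathcal M$ and a $K$-point $J\in\mathfrak g$ with $Jv\ne0$. The quadratic form $X_0(z,Jz)$ is unchanged if $X_0$ is replaced by any point of $X_0+N$. It therefore vanishes on $Z$, and its differential at $v$ is $X(\cdot,Jv)$.

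By Proposition 3(a), $Z$ has codimension 0 or 1. In the first case it contains $K$-points near $v$. In the second case the differential is nonzero, so $Z$ coincides with the quadric near $v$. Intersecting with transversal $K$-lines gives points of degree at most 2.

In either case we obtain $z\in Z$ of degree at most 2 with $Jz\ne0$. The affine $K(z)$-subspace $\{X'\in X_0+N:X'z=0\}$ meets $O$. Any of its $K(z)$-points in $O$ has type (I), with kernel vector $z$ and the plane $P=\langle z,Jz\rangle$.

*Case 3: $W(v)=\mathfrak gv$ has dimension other than 1 on $\mathcal M$.* Let $P(z)$ be the smallest $\mathfrak g$-invariant subspace containing $z$. The map $(J,z)\mapsto e^Jz$ on $\mathfrak g\times Z$ has a surjective differential at $(0,v)$, because $\mathfrak gv+E=V$. So its image contains a $K$-point. Since $P(e^Jz)=P(z)$, we can choose $(X,v)\in\mathcal M$ so that $P=P(v)$ is a $K$-subspace. Put $k=\dim P$, and note that $N_v=N_P$.

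Let $N^0=\{Y\in N:Y(P,P)=0\}$. We claim that

$$N^0u=P^\perp\qquad\text{for every nonzero }u\in P\cap\ker X. \tag{8}$$

As $W\subseteq P$, each element of $P^\perp$ equals $Yv$ for some $Y\in N$. Such a $Y$ lies in $N^0$, because

$$Y(J_1\cdots J_lv,x)=\pm Y(v,J_l\cdots J_1x)=0\qquad(x\in P,\ J_i\in\mathfrak g).$$

This proves (8) for $u=v$. By Proposition 2(b), all the maps $Y\mapsto Yu$ in (8) have the same kernel, so all are surjective.

Take $K$-points $\bar X_i\to X$ in $X_0+N$. Let $\tau_i$ be the least eigenvalue of $\bar X_i|_P$ relative to $X_0|_P$. It tends to zero and has degree at most $k$. The points

$$X_i=\frac{\bar X_i-\tau_iX_0}{1-\tau_i}$$

tend to $X$, and each $X_i|_P$ is singular. Choose a kernel vector $v_i\in P$ of $X_i|_P$, defined over $K(\tau_i)$ and of norm between 1 and 2. Along a subsequence, $v_i$ tends to a nonzero $u\in P$ with $X(u,u)=0$, so $u\in\ker X$.

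The functionals $X_iv_i$ lie in $P^\perp$ and tend to zero. By (8) and the stability of surjectivity, the equations $Y_iv_i=-X_iv_i$ have solutions $Y_i\in N^0$ tending to zero. These can be chosen over $K(\tau_i)$. For large $i$, the point $X_i+Y_i$ is singular and lies in $O$, so it belongs to $\partial F$.

Also, for large $i$ we have $q(v_i)\ge q(u)=q(P)$. Since $v_i\in P$, this gives $N_{v_i}=N_P$. As $k\le2^{k/2}$ for $k\ne3$, the point $X_i+Y_i$ has type (I) unless $k=3$.

For $k=3$ we show that every $Y\in N$ is singular on $P$. Applied to $\bar X_i-X_0$, this makes 1 an eigenvalue of $\bar X_i|_P$. Then $\tau_i$ has degree at most 2, and we again have type (I).

In this situation $\dim\mathfrak gv=2$ and $P=\langle v\rangle\oplus\mathfrak gv$. For $J\in\mathfrak g$, write $J^2v=\alpha v+J_1v$ with $J_1\in\mathfrak g$, and put $L_\pm=J^2-\alpha I\pm J_1$. Then

$$Y(L_-x,y)=Y(x,L_+y)\qquad(Y\in N).$$

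Since $L_-v=0$, the image of $L_+$ lies in $W$. Hence $q(L_-x)\le2\le\sigma$ for all $x$, which forces $L_-=0$. The same identity then gives $L_+=0$. Therefore $J^2=\alpha I$.

If some $Y\in N$ were nonsingular on $P$, then $J|_P$ would have even rank, because $Y(x,Jy)$ is alternating. Thus $J|_P$ would be singular and $\alpha=0$. An operator with square zero in dimension 3 has rank at most 1, so $J|_P=0$. This would hold for every $J\in\mathfrak g$, contrary to $\dim\mathfrak gv=2$. ∎

## 5 Slices of the feasible set

To meet the hypothesis of Proposition 4, we freeze the current matrix on a subspace.

A *state* consists of a finite real extension $K'$ of $K$, a $K'$-point $X\in\mathcal F_P$, and a $K'$-subspace $R\supseteq\ker X$ of $\mathbb R^n$. Put $V=\mathbb R^n/R$ and $N=\mathcal N_R$, regarded as a space of forms on $V$. The *slice* of the state is $(X+N)\cap\mathcal F_P$.

The Schur complement

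$$X^R(x,x)=\min_{y\in R}X(x+y,x+y)$$

is a positive definite form on $V$, defined over $K'$. For $Y\in N$, we have $X+Y\succeq0$ if and only if $X^R+Y\succeq0$. In that case $\ker(X+Y)$ projects onto $\ker(X^R+Y)$, and the kernel of this projection is $\ker X$. So the slice is a set $F$ as in Sect. 4, over $K'$ and with $X_0=X^R$. Coranks of its points will be counted on $V$.

We attach three numbers to a state:

$$\nu=\dim V,\qquad c=\nu_\triangle-\dim N,\qquad \ell=D(X)-\dim N.$$

They are the order of the slice, its number of constraints, and the number of face dimensions lost by freezing. If $R=\ker X$, then $c\le m$ and $\ell=0$.

We change the state in two ways.

- *Freezing a subspace $S\subseteq V$.* Move $X$ to a point of the slice that is positive definite on $V$, and replace $R$ by the preimage of $S$. This increases $\ell$ by $q(S)$.
- *A boundary step.* Move to a boundary point $X'$ of the slice, and replace $R$ by $R'=R+\ker X'$. This does not increase $\ell$, because $\mathcal N_{\ker X'}/\mathcal N_{R'}$ embeds in $\mathcal N_{\ker X}/\mathcal N_R$.

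Both operations replace $(V,N)$ by a pair $(V/S,N_S)$. If $s=\dim S$, then $c$ decreases by

$$c(S)=s\nu-\frac{s(s-1)}2-q(S). \tag{9}$$

This is the codimension of $N|_{S\times V}$ among all restrictions of symmetric forms, so it is nonnegative. Factoring out a subspace in two stages shows that $c(S)$ is monotone in $S$.

The following proposition uses the submodularity argument familiar from the Harder–Narasimhan filtration [12].

**Proposition 5** *For each $\sigma>0$ there is a $K'$-subspace $S\subseteq V$ with $q(S)\le\sigma\dim S$ such that the pair $(V/S,N_S)$ satisfies*

$$q(T)>\sigma\dim T\qquad\text{for every nonzero subspace }T. \tag{10}$$

*Proof* Extend scalars to $\mathbb C$. The relations $N_{S+T}=N_S\cap N_T$ and $N_{S\cap T}\supseteq N_S+N_T$ show that $f(S)=q(S)-\sigma\dim S$ satisfies

$$f(S+T)+f(S\cap T)\le f(S)+f(T).$$

So the minimizers of $f$ are closed under sums, and there is a largest minimizer $S$. Every automorphism of $\mathbb C$ over $K'$ fixes $S$, and hence fixes its reduced echelon basis. Therefore $S$ is defined over $K'$. Finally, $f(S)\le f(0)=0$, and $f(T)>f(S)$ for every $T\supsetneq S$. The last inequality is (10) for the quotient. ∎

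We will also need to avoid an exceptional set. Call a semialgebraic set $\mathcal B\subseteq\mathcal F_P$ *small* in a state if, for every $j\ge0$, its points of corank $j$ in the slice form a set of dimension less than $\dim N-j_\triangle$.

**Proposition 6** *Let $\mathcal B$ be small in a state.*

(a) *For a given $S$, the set $\mathcal B$ remains small after freezing $S$, unless the new point lies in a nowhere dense subset of the slice.*

(b) *The set $\mathcal B$ remains small after a boundary step, unless the new point lies in a nowhere dense subset of the boundary of the slice.*

*Proof* We use the following consequence of semialgebraic triviality [13, Sect. 9.3]. If a semialgebraic map has a domain of dimension less than $a+h$, then the points whose fibers have dimension at least $h$ form a semialgebraic set of dimension less than $a$.

For (a), project the points of $\mathcal B$ of corank $j$ to the affine space $(X+N)/N_S$. This space has dimension $q(S)$. Apply the statement with $a=q(S)$ and $h=\dim N_S-j_\triangle$.

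For (b), the set of unsuitable boundary points is semialgebraic. If it were somewhere dense, it would contain all boundary points of some patch. Let $\mu\ge1$ be their corank. Choose $\mathcal M$ and $Z$ in this patch, and let $a$ be the constant value of $q(v)$. Put $d=\dim N$.

By Proposition 2(b), the new slice corresponding to $v\in Z$ is $\{X'\in F:X'v=0\}$, of dimension $d-a$. Consider the pairs $(X',v)$ with $X'\in\mathcal B\cap F$ of corank $j+\mu$ and $v\in\ker X'$. They form a set of dimension less than

$$d-(j+\mu)_\triangle+(j+\mu)\le d-j_\triangle.$$

Project to $v$ and take $h=d-a-j_\triangle$. The vectors $v$ for which smallness fails lie in a set of dimension less than $a$. This contradicts $\dim Z\ge a$. ∎

## 6 Construction of the starting point

We first reach a face of small dimension, and then finish with a few ordinary reduction steps.

**Proposition 7** *Let $X_{\rm in}\in\mathcal F_P$ be a $K$-point, and let $\mathcal B$ be small in the state $(K,X_{\rm in},\ker X_{\rm in})$. Then there is $X\in\mathcal F_P\setminus\mathcal B$ with*

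$$D(X)=O(m^{8/9}),\qquad \log_2\deg X\le\sqrt m+O\big(m^{4/9}\log(m+1)\big).$$

*Proof* Put

$$\sigma=2m^{7/18},\qquad \nu_1=1+4m/\sigma,\qquad t=\nu_1/\sigma.$$

Then $\sigma\ge2$, $\nu_1\le\sigma^2$ and $t=O(m^{2/9})$.

**The procedure.** We maintain a state in which $\mathcal B$ is small. We also maintain a decomposition of $V$ into nonzero $K'$-subspaces, called *blocks*, which are mutually orthogonal for $X^R$ and for all of $N$. Initially $V$ is a single block, unless it is zero.

To *normalize* a state, freeze the subspace $S$ of Proposition 5 at a $K'$-point allowed by Proposition 6(a). By (10), $S$ is the common kernel of the forms in $N_S$. It is therefore the sum of its intersections with the blocks. So the nonzero images of the blocks are blocks of the new state.

Normalize the initial state. While $V\ne0$, perform the following *cycle*.

1. Choose a patch $O$ that avoids the exceptional set of Proposition 6(b). Choose a block $V_a$ on which some boundary point in $O$ is singular.
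2. Apply Proposition 4, over $K'$, to the restrictions of $X^R$ and $N$ to $V_a$ and to the image of $O$ under restriction. This image is open, and (10) supplies the hypothesis on $q$.
3. Adjoin the entries of the resulting form to $K'$, and lift it to a point of $O$ over the enlarged field. The lift is singular, so it is a boundary point of the slice. Make the boundary step to it.
4. In type (II), replace the image of $V_a$ by the images of $E$ and $W$. They are orthogonal for a positive definite form, so their sum is direct. In all types, discard zero blocks and normalize.

Each cycle decreases $\nu$, so the procedure ends with $V=0$. The final slice is a single point $X$. Smallness gives $X\notin\mathcal B$, and $D(X)=\ell$.

**The dimension of the final face.** Suppose a normalization at order $\nu$ freezes a subspace of dimension $s$. It increases $\ell$ by at most $\sigma s$. By (9), it decreases $c$ by at least

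$$\int_{\nu-s}^{\nu}(x-\sigma)\,dx.$$

The intervals $[\nu-s,\nu]$ for different normalizations have disjoint interiors in $[0,\infty)$, and the total decrease of $c$ is at most $m$. Their total length $\rho$ therefore satisfies $\rho^2/2-\sigma\rho\le m$. Hence

$$D(X)\le\sigma\rho\le\sigma\big(2\sigma+\sqrt{2m}\big)=O(m^{8/9}).$$

In the rest of the proof, $V$, $N$, $\mathfrak g$ and $\nu$ refer to the beginning of a cycle, and $S$ is the whole subspace factored out during that cycle. Since the new state satisfies (10), $S$ is the common kernel of $N_S$. It contains $v$ and every vector $u$ with $\dim N_vu\le\sigma$.

**Cycles of type (I).** Those with $k=1$ do not enlarge the field. If $k\ge2$, then $P\subseteq S$ and $q(P)=q(v)\le\nu$. By (9), the cycle decreases $c$ by at least

$$(k-1)\Big(\nu-\frac k2\Big)\ \ge\ \int_{\nu-k}^{\nu}\frac x2\,dx.$$

Again the intervals have disjoint interiors. So the sum $\kappa$ of these values of $k$ satisfies $\kappa^2/4\le m$. All cycles of type (I) together multiply the degree of the field by at most

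$$2^{\kappa/2}\le2^{\sqrt m}. \tag{11}$$

**Cycles of types (II) and (III) at large order.** In type (II), the forms of $N_v$ on $V/\langle v\rangle$ are block diagonal, with parts of dimensions $\dim E-1$ and $\nu-\dim E$. Both numbers are at least $\sigma/2$, and their sum is $\nu-1$. Their product is at most $m$, since $N_v$ has codimension at most $m$ among the forms on $V/\langle v\rangle$. Hence type (II) occurs only for $\nu\le\nu_1$.

In type (III), $S$ contains $\langle v,w\rangle$, so (9) shows that $c$ decreases by at least $\nu-1$. Hence $\nu\le m+1$, and at most $\sigma/4$ such cycles have $\nu>\nu_1$.

In particular, each cycle of type (II) or (III) multiplies the degree of the field by at most $2m+1$.

**Cycles of types (II) and (III) at order $\nu\le\nu_1$.** For a normalized state, define

$$\Phi=(\text{number of blocks})+\dim\mathfrak g.$$

We first show that $\Phi\le2t$. A vector $u$ in a block $V_a$ has $q(u)\le\dim V_a$. By (10), every block therefore has dimension greater than $\sigma$, and there are at most $t$ blocks. Similarly, $q(Jx)\le\operatorname{rank}J$ for $J\in\mathfrak g$, so every nonzero $J\in\mathfrak g$ has rank greater than $\sigma$.

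Choose $u$ maximizing $\dim\mathfrak gu$. Since $N_u$ annihilates $\mathfrak gu$, we have $q(\mathfrak gu)\le\nu$. Then (10) gives $\dim\mathfrak gu\le t\le\sigma$.

We now use a standard argument on locally linearly dependent operators, as in [14]. Let $J_1u,\dots,J_hu$ be a basis of $\mathfrak gu$, and let $J\in\mathfrak g$ satisfy $Ju=0$. By maximality, for every $x$ and every $\varepsilon\ne0$ the vectors

$$J_1(u+\varepsilon x),\ \dots,\ J_h(u+\varepsilon x),\ Jx$$

are dependent. Letting $\varepsilon\to0$ gives $Jx\in\mathfrak gu$. Thus $\operatorname{rank}J\le\sigma$, and $J=0$. It follows that $\dim\mathfrak g=\dim\mathfrak gu\le t$, and so $\Phi\le2t$.

Call a cycle *short* if $\dim S<\sigma/2$. No block disappears in a short cycle. Every element of $\mathfrak g$ preserves $S$ and induces an element of the new $\mathfrak g$. In a short cycle this map is injective, by the rank bound. Hence a short cycle does not decrease $\Phi$.

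A short cycle of type (II) increases the number of blocks, because neither $E$ nor $W$ can lie in $S$.

A short cycle of type (III) increases $\dim\mathfrak g$. To see this, extend its operator $J$ by zero on the other blocks. Since $v,w\in S$, identity (7) holds for all $Y\in N_S$. So $J$ preserves $S$ and induces an element of the new $\mathfrak g$.

Suppose that an old $J_0\in\mathfrak g$ induced the same element. Then the image of $J-J_0$ would lie in $S$. The diagonal block of $J_0$ on $V_a$ is skew for all the restricted forms, and it would differ from $J|_{V_a}$ by an operator of rank less than $\sigma/2$. This contradicts (III).

At most $2t$ cycles with $\nu\le\nu_1$ are not short. They divide the short ones into at most $2t+1$ runs, and each run has at most $2t$ cycles of types (II) and (III). The total number of cycles of these two types is therefore at most

$$\sigma/4+2t+2t(2t+1)=O(m^{4/9}).$$

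Each contributes a factor of at most $2m+1$ to the degree. Together with (11), this proves the proposition. ∎

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $\mathcal F_P\subseteq\mathbb S^n$ be given by $m$ constraints over a field $K\subseteq\mathbb R$, with $n$ arbitrary, and put*

$$\Delta(m)=2^{\sqrt m+C_0m^{4/9}\log_2(m+1)}.$$

(a) *If the problem is nondegenerate, it has an extreme point of degree at most $\Delta(m)$.*

(b) *If $\mathcal F_P$ contains a $K$-point, it contains a point of degree at most $\Delta(m)$ whose rank $r$ satisfies $r_\triangle\le m$. Nondegeneracy is not needed here.*

*Proof* (a) Start from a positive definite feasible $K$-point, so that the initial slice is $\mathcal F_P$. Put $d=\dim\mathcal N$. Let $\mathcal B$ consist of the feasible $X$ whose minimal face contains a point of rank $\operatorname{rank}X-j$ with $j_\triangle>D(X)$. This set is semialgebraic, and we claim that it is small.

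Fix the corank $s$ of $X$, the number $j$, and the value $D=D(X)$. The kernel of $X$ is an $s$-dimensional subspace of the kernel of a feasible point of corank $s+j$. By (3), such subspaces form a set of dimension at most

$$d-(s+j)_\triangle+sj=d-s_\triangle-j_\triangle.$$

The points $X$ with a given kernel lie in one face of dimension $D$. So this part of $\mathcal B$ has dimension at most $d-s_\triangle-j_\triangle+D<d-s_\triangle$, as claimed.

Take $X\notin\mathcal B$ from Proposition 7, and apply Proposition 1 until an extreme point is reached. All these steps stay in the minimal face of $X$. The total decrease $j$ of the rank therefore satisfies $j_\triangle\le D(X)$, so there are $O(m^{4/9})$ steps. By (2), each multiplies the degree of the field by at most $\operatorname{rank}X=O(\sqrt m)$. This proves (a).

(b) Apply Proposition 7 with $\mathcal B=\emptyset$. By (2),

$$\operatorname{rank}X\le\sqrt{2m}+\sqrt{2D(X)}=\sqrt{2m}+O(m^{4/9}).$$

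A point whose rank $r$ satisfies $r_\triangle>m$ is not extreme. So $O(m^{4/9})$ applications of Proposition 1 give $r_\triangle\le m$, and the degree is estimated as in (a). ∎

Theorems 1 and 2(a) prove (1). In part (b), the exponent has the right order of growth. Indeed, in the example of Theorem 1, a point with $r_\triangle\le m$ has corank at least $2k-\sqrt{2m}$. Its degree is therefore at least $2^{(2-\sqrt2)\sqrt m-1}$.

## 7 Conclusion

For nondegenerate problems with $m$ constraints over arbitrary subfields of $\mathbb R$, the least degree of a starting extreme point is $2^{(1+o(1))\sqrt m}$ in the worst case. This improves the factorial guarantee of the first phase in [2], and no other first phase can improve the leading term of the exponent.

Three questions remain open. Our lower bound uses algebraically independent right-hand sides, so the answer may be smaller when all data are rational. For degenerate problems, we reach the Barvinok–Pataki rank but not necessarily an extreme point. Finally, the construction chooses points in open sets, and we have not bounded the cost of making these choices.
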